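# SHARP NOISE–APPROXIMATION TRADE-OFF FOR KERNEL MEANS PRIVATE UNDER EVERY FEATURE MAP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Averaging privacy loss over a random Fourier map can halve the noise variance of a private kernel mean. For independent or orthogonal frequencies, this saving is lost if records may be chosen after the map is published. We determine the cost of keeping it for every map. For scale mixtures of Gaussian kernels on $\mathbb R^p$, consider any unbiased linear sketch with $N$ coordinates, approximation variance $V$, and Gaussian query noise whose variance is $1+\eta$ times the halved value. We prove that $\eta N(V+1/p)$ is at least a positive constant depending only on the kernel. The bound allows arbitrary features, affine decoders, and noise covariances. For RBF, rational-quadratic, and Matérn kernels, pairwise differences of random frequencies attain it up to constants when $1/p\le V\le\eta\le1$. In high dimension, the optimal root mean squared error therefore exceeds the limiting noise level by $\Theta(N^{-1/2})$. For the RBF kernel, the approximation cost disappears once the feature count is much larger than $p\log p$.

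## 1 INTRODUCTION

A kernel mean can be released privately by averaging random features over the records, adding Gaussian noise, and publishing the result with the feature map (Rahimi & Recht, 2007; Balog et al., 2018; Harder et al., 2021). Anonymous (2026) shows that averaging privacy loss over the map asymptotically halves the variance required by the usual sensitivity bound $2/n$. That work also proves that independent frequencies are optimal among *nonresonant* designs, whose frequencies satisfy no integer relation.

The averaged guarantee concerns datasets fixed before the map is drawn. It does not cover records that depend on a map distributed in advance. For every nonresonant map, some pair of records comes arbitrarily close to the bound $2/n$. We ask whether the saving can hold for every realized map, and what this costs.

Resonance makes it possible. Using all pairwise differences of $m$ random vectors as frequencies brings the noise variance within a factor $1+1/(m-1)$ of the halved value, for every map. The approximation variance grows by a factor of order $m$.

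Our main result is that no linear sketch improves on this exchange in high dimension, whether or not it uses Fourier features. Excess noise $\eta$ and approximation variance $V$ require $\Theta(1/(\eta V))$ coordinates, whereas $O(1/V)$ suffice for approximation alone. The proof uses optimal transport to show that an accurate sketch must place some pair of inputs unusually far apart.

**Relation to prior work.** Chatalic et al. (2021) prove that the usual sensitivity is sharp for nonresonant maps. The Gaussian-process mechanism of Hall et al. (2013), calibrated as in Balle & Wang (2018), reaches the halved variance with an infinite-dimensional output. Private kernel density sketches emphasize error rates and running time (Coleman & Shrivastava, 2020; Wagner et al., 2023; Mahabadi et al., 2026). Nikolov & Tang (2024) optimize the noise covariance for a given domain. We also optimize the features, subject to a limit on their number.

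Difference sets are the classical example of cosine sums with small negative part (Chowla, 1965), and our construction randomizes that example. Lower bounds for Chowla's problem (Bedert, 2025; Shankar, 2026) use only the number $r$ of frequencies, so they cannot force excess noise above order $r^{-1/2}$. Our bounds use approximation accuracy and can force constant excess noise.

## 2 Linear sketches of kernel means

### 2.1 Release and queries

The dataset consists of $x_1,\dots,x_n\in\mathbb R^p$, and neighboring datasets differ by one replacement. The kernel is
$$k(z)=\mathbb E\,e^{-S\|z\|^2/2},\qquad S\sim\nu,$$
where $\nu$ is a distribution on $(0,\infty)$. A query $y$ asks for $n^{-1}\sum_i k(x_i-y)$.

Fix $\varepsilon\ge0$ and $0<\delta<1$. There is a $\tau>0$ such that isotropic Gaussian noise of scale $\sigma$ gives $(\varepsilon,\delta)$-DP exactly when the Euclidean sensitivity is at most $\tau\sigma$ (Balle & Wang, 2018). Put $\sigma_0^2=2/(n\tau)^2$. Calibration to sensitivity $2/n$ uses variance $2\sigma_0^2$, and the averaged calibration of Anonymous (2026) tends to $\sigma_0^2$.

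A *linear sketch* of size $N$ draws a public map $\Omega$. This specifies functions $\phi,\psi:\mathbb R^p\to\mathbb R^N$ and $\psi_0:\mathbb R^p\to\mathbb R$, jointly measurable in the map and the input. The release and the answer to a query are
$$\widetilde\mu=\frac1n\sum_i\phi(x_i)+\sigma_0Z,\qquad \widehat f(y)=\psi(y)^\top\widetilde\mu+\psi_0(y),$$
with independent $Z\sim N(0,I_N)$. Fixing the covariance loses no generality. Any map-dependent covariance can be whitened, and privacy forces $\phi$ to be constant in noiseless directions.

Write $K(x,y)=\psi(y)^\top\phi(x)+\psi_0(y)$. We require unbiasedness, $\mathbb EK(x,y)=k(x-y)$, and define
$$V=\sup_{x,y}\operatorname{Var}K(x,y),\qquad 1+\eta=\sup_y\mathbb E\|\psi(y)\|^2.$$
The worst-case noise variance of a query is $(1+\eta)\sigma_0^2$, so we call $\eta$ the *excess noise*. Let $R$ be the largest mean squared error over fixed datasets and queries. By convexity,
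$$R\le V+(1+\eta)\sigma_0^2.\tag{1}$$

### 2.2 Privacy for every map

A sketch is *mapwise private* if its release is $(\varepsilon,\delta)$-DP conditionally on each map. Equivalently,
$$\|\phi(x)-\phi(x')\|\le\sqrt2\quad\text{for all }x,x',\Omega.\tag{2}$$
This implies the averaged guarantee and also protects records chosen with knowledge of the map.

A *Fourier design* consists of $r$ frequencies $\omega_j$, each having the spectral law of $k$. Its unit-norm sine–cosine features have $N=2r$ coordinates and inner product
$$K(z)=\frac1r\sum_j\cos(\omega_j^\top z),\qquad z=x-y.$$
Their squared diameter is $2(1+\eta_\Omega)$, where $\eta_\Omega=-\inf_zK(z)$. Dividing the features by $\sqrt{1+\eta_\Omega}$ gives $\phi$, and multiplying by it gives $\psi$. Then (2) holds and $\eta=\mathbb E\eta_\Omega$. Any upper bound on $\eta_\Omega$ can be used in its place.

Under nonresonance, Kronecker's theorem gives $\eta_\Omega=1$. The offending records need not be distant. For $r\le p-2$ independent standard Gaussian frequencies, the inverse-Wishart mean shows that the shortest $z$ with all $\omega_j^\top z=\pi$ has $\mathbb E\|z\|^2=\pi^2r/(p-r-1)$.

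## 3 Resonant frequencies and sharp limits

### 3.1 Difference features

Call $k$ *divisible* if $k=h^2$, where $h$ is the characteristic function of a symmetric random vector $\xi$. This holds whenever $\nu$ is infinitely divisible. It covers point masses, Gamma laws, and inverse-Gamma laws (Barndorff-Nielsen & Halgreen, 1977), and hence the RBF, rational-quadratic, and Matérn kernels.

A block of *difference features* draws independent copies $\xi_1,\dots,\xi_m$ of $\xi$ and uses the frequencies $\xi_s-\xi_{s'}$ for $s<s'$.

**Theorem 1 (Difference features).** *Let $k$ be divisible and $m\ge2$. Then $b$ independent blocks form a Fourier design of size $N=bm(m-1)$ with*
$$\eta_\Omega\le\frac1{m-1}\ \text{ for every map},\qquad V\le\frac mN.$$
*For the RBF kernel, writing $k=k(z)$,*
$$\operatorname{Var}K(z)=\frac{(1-k^2)^2+2(m-2)k(1-k)^2}{N}.\tag{3}$$

Appendix A gives the proof. Table 1 shows that small blocks already recover much of the saving.

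**Table 1: Difference features for the RBF kernel.** Entries are relative to mapwise private independent frequencies at the same size. The last row is obtained by maximizing (3).

| Block order $m$ | 2 | 3 | 6 | 11 |
|---|---|---|---|---|
| Noise variance | 1 | 0.75 | 0.60 | 0.55 |
| Approximation variance $V$ | 1 | 1.18 | 2.01 | 3.47 |

### 3.2 A lower bound for all linear sketches

For a random vector, write $\operatorname{Var}X=\mathbb E\|X-\mathbb EX\|^2$. On a set of diameter $\sqrt2$, this variance is at most one. A sketch with little excess noise must nearly attain that limit on widely spread inputs. The next lemma shows that such a sketch can respond linearly to local perturbations in only a few directions. We write $s_1(J)\ge s_2(J)\ge\cdots$ for singular values.

**Lemma 2 (Variance deficit and local rank).** *Let $F_1,\dots,F_B:\mathbb R^p\to\mathbb R^N$ be measurable, with values in a common set of diameter at most $\sqrt2$. Let $g\sim N(0,I_p)$, and let $i$ be an independent uniform index. Put*
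$$\alpha=1-\operatorname{Var}_{i,g}F_i(g),\qquad J_i=\mathbb E_g[F_i(g)g^\top].$$
*Then $\alpha\ge0$, and for $1\le d\le\min\{p,N\}$,*
$$\mathbb E_i\sum_{j\le d}s_j(J_i)\le6\sqrt d\,\Big(\frac{\alpha N}{d}\Big)^{1/6}.$$

Thus the matrices $J_i$ are close, on average, to rank $O(\alpha N)$. Accurate kernel estimates require rank of order $1/(V+1/p)$. Comparing these two requirements gives the main result.

**Theorem 3 (Noise–approximation trade-off).** *For every $\nu$ there is a constant $c_\nu>0$ such that every unbiased, mapwise private linear sketch with finite $V$ and $\eta$ satisfies*
$$\eta\,N\Big(V+\frac1p\Big)\ge c_\nu.$$

Appendices B and C prove the lemma and the theorem. Neither assumes that the features are continuous, translation invariant, or of equal norm.

### 3.3 Optimal size and query error

**Corollary 4 (Optimality of difference features).** *Let $k$ be divisible. Among unbiased, mapwise private linear sketches, the following hold with constants depending only on $\nu$.*

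*(a) If $1/p\le V_0\le\eta_0\le1$, the least size achieving $V\le V_0$ and $\eta\le\eta_0$ is $\Theta(1/(\eta_0V_0))$.*

*(b) If $\sigma_0\le1$, $N\ge2$, and $p\ge C_\nu N$, the optimal error at size $N$ is*
$$\inf R=\sigma_0^2+\Theta\Big(\frac{\sigma_0}{\sqrt N}+\frac1N\Big).$$

*Difference features attain both bounds.*

Equivalently, the optimal root mean squared error is $\sigma_0+\Theta(N^{-1/2})$. Every mapwise private nonresonant Fourier design has root mean squared error at least $\sqrt2\sigma_0$. Appendix C.4 gives the proof.

## 4 Fourier designs and the input dimension

The constant in Theorem 3 is small and has not been optimized. For Fourier designs, direct arguments give an explicit constant and a stronger bound when $r$ exceeds $p$. This section uses the RBF kernel, rescaled to unit bandwidth.

**Theorem 5 (Bounds for Fourier designs).** *There is an absolute $c>0$ such that every Fourier design satisfies*
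$$V\ge2\Big(1+\frac2p\Big)^{-p-2}\Big(\frac1{4\eta r}-\frac1p\Big),\tag{4}$$
$$\eta\ge\frac{c}{r\sqrt{(V+p^{-1})(V+p^{-2})}}.\tag{5}$$

As $p\to\infty$, (4) becomes $\eta rV\ge1/(2e^2)$. By (3), difference features have $\eta rV\le4/27+O(1/m)$. Large blocks are therefore within a factor $2.2$ of the best Fourier design in this limit.

With many more frequencies than input dimensions, resonance can be introduced at no cost in approximation.

**Theorem 6 (Resonance with pairwise independence).** *There is an absolute $C$ with the following property. For all $p\ge1$ and $r\ge2$, some Fourier design has pairwise independent frequencies and satisfies, for every $0<\beta<1$,*
$$\Pr\Big\{\eta_\Omega>C\sqrt{p\log(pr/\beta)/r}\Big\}\le\beta.$$

Pairwise independence gives exactly the approximation variance of independent sampling for every dataset and query. Taking $\beta=1/r$ bounds $\eta$, since $\eta_\Omega\le1$. Together with (5), this shows that for $p\le r\le p^2$, the least excess noise of a Fourier design with $V\le1/(2r)$ lies between constant multiples of $\sqrt{p/r}$ and $\sqrt{p\log r/r}$. The proofs are in Appendices D and E.

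## 5 Discussion

Nearly half of the usual noise variance can be removed for every published map. In high dimension, coming within a factor $1+\eta$ of that limit multiplies the required sketch size by order $1/\eta$, whatever features are used.

The lower bounds concern unbiased linear sketches with Gaussian noise on the full input space. We have not determined the sharp constant, or the complete trade-off when $V<1/p$.

## A DIFFERENCE FEATURES

We prove Theorem 1. Each difference has characteristic function $h^2=k$, so it has the required marginal. For arbitrary real angles,
$$\binom m2^{-1}\sum_{s<s'}\cos(\theta_s-\theta_{s'})=\frac{|\sum_se^{\mathrm i\theta_s}|^2-m}{m(m-1)}\ge-\frac1{m-1}.\tag{6}$$
Taking $\theta_s=\xi_s^\top z$ and averaging over blocks bounds $\eta_\Omega$.

The variance is that of a U-statistic. Terms with disjoint indices are independent. By symmetry of $\xi$, two terms sharing one index have covariance
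$$v_1=\operatorname{Var}\big(h(z)\cos\theta_1\big)=k(z)\Big(\frac{1+h(2z)}2-k(z)\Big)\le\frac14.$$
A single term has variance $v_2=(1+k(2z))/2-k(z)^2\le1$ and shares an index with $2(m-2)$ others. Hence
$$\operatorname{Var}K(z)=\frac{v_2+2(m-2)v_1}r\le\frac m{2r}.$$
For the RBF kernel, $h(2z)=k(z)^2$ and $k(2z)=k(z)^4$, which gives (3). ∎

## B VARIANCE DEFICIT AND LOCAL RANK

We prove Lemma 2 by constructing two copies of $F_i(g)$ with negative covariance. We first represent a smoothed version of each local distribution as the gradient of a convex function. We then bound the overlap of the Hessians at opposite points and integrate that bound.

### B.1 Tools

For a function of a standard Gaussian vector, let $T_tf(x)=\mathbb Ef(tx+\sqrt{1-t^2}\,x')$, with $x'$ standard Gaussian. This operator multiplies the degree-$j$ Hermite component $f^{(j)}$ by $t^j$. The gradient of $f^{(j)}$ has Hermite degree $j-1$ and squared $L^2$ norm $j\|f^{(j)}\|_2^2$. We also use three standard facts.

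1. **Optimal transport** (Brenier, 1991). Let $\gamma\sim N(0,I_N)$, and let $\mu$ be a law on $\mathbb R^N$ with bounded support. There is a convex Lipschitz $\Phi$ with $\nabla\Phi(\gamma)\sim\mu$. This choice maximizes $\mathbb E\,u^\top\gamma$ over all couplings with $u\sim\mu$.
2. **Trace inequality** (Powers & Størmer, 1970). For positive semidefinite $X,Y$, we have $2\operatorname{tr}(X^{1/2}Y^{1/2})\ge\operatorname{tr}(X+Y-|X-Y|)$.
3. **Information bound.** For any random variable $Y$, we have $\mathbb E\|\mathbb E[\gamma\mid Y]\|^2\le2I(\gamma;Y)$. This holds because a law with mean $u$ has relative entropy at least $\|u\|^2/2$ with respect to $N(0,I)$. Russo & Zou (2016) use the same principle to bound selection bias.

Two independent copies of a vector in the common set have squared distance at most two. Thus $\alpha\ge0$, and Bessel's inequality gives $\|J_i\|_F^2\le\operatorname{Var}_gF_i(g)\le1$. Put
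$$\kappa=d^{-1/2}\,\mathbb E_i\sum_{j\le d}s_j(J_i)\le1,\qquad\lambda=\kappa/6.$$
We may assume $\kappa>0$.

### B.2 Transporting the local distributions

Fix $i$. Let $U_i$ and $W_i$ contain the top $d$ left and right singular vectors of $J_i$, so that $J_iW_i=U_i\Sigma_i$ with $\Sigma_i$ diagonal. Set $P_i=U_iU_i^\top$. For $y\sim N(0,I_d)$, write
$$R_i(y)=\mathbb E[F_i(g)\mid W_i^\top g=y]=\mathbb EF_i+U_i\Sigma_iy+Q_i(y).$$
The remainder $Q_i$ has Hermite degrees at least two, and $\|Q_i\|_2\le1$.

Let $v_i=\nabla\Phi_i$ transport $\gamma$ to the law of $T_\lambda R_i(y)$, and put $A_i=\mathbb E[v_i(\gamma)\gamma^\top]$. Then $\operatorname{Var}v_i(\gamma)\le\lambda^2$. Comparison with the coupling $y=U_i^\top\gamma$ gives
$$\operatorname{tr}A_i\ge\lambda\operatorname{tr}\Sigma_i.$$

We next show that little of this trace lies outside the range of $P_i$. Realize $y$ and $\gamma$ together so that $v_i(\gamma)=T_\lambda R_i(y)$. Let $y'=(y+y'')/\sqrt2$, where $y''$ is an independent standard Gaussian vector, and put $Q'=(I-P_i)T_{\sqrt2\lambda}Q_i$. Then $\|Q'\|_2\le2\lambda^2$ and
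$$(I-P_i)\big(v_i(\gamma)-\mathbb EF_i\big)=\mathbb E[Q'(y')\mid y,\gamma].$$
Data processing gives $I(\gamma;y')\le I(y;y')=\frac d2\log2$. By Cauchy–Schwarz and the information bound,
$$\operatorname{tr}\big((I-P_i)A_i\big)=\mathbb E\big[Q'(y')^\top\mathbb E[\gamma\mid y']\big]\le2\lambda^2\sqrt d.$$
Averaging over $i$ yields
$$\mathbb E_i\operatorname{tr}(P_iA_i)\ge\lambda\sqrt d\,(\kappa-2\lambda).\tag{7}$$

### B.3 Hessians at opposite points

For $0<t<1$, define
$$\Gamma_{i,t}=t^{-1}\nabla T_tv_i=t^{-2}\nabla^2T_t\Phi_i.$$
This matrix is positive semidefinite because $T_t\Phi_i$ is smooth and convex. Its Gaussian mean is $A_i$. For $t\le1/2$,
$$\mathbb E\|\Gamma_{i,t}(\gamma)-A_i\|_F^2=\sum_{j\ge2}jt^{2j-2}\|v_i^{(j)}\|_2^2\le2t^2\lambda^2.\tag{8}$$

Let $L_i(M)=M-(I-P_i)M(I-P_i)$. This matrix has rank at most $2d$, trace $\operatorname{tr}(P_iM)$, and Frobenius norm at most $\|M\|_F$. If $M\succeq0$, then $M\succeq L_i(M)$. Set
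$$\Gamma_t=\mathbb E_i\Gamma_{i,t},\qquad A=\mathbb E_iL_i(A_i),\qquad\Delta=\mathbb E_iL_i(\Gamma_{i,t}-A_i).$$
Write $\|\cdot\|_*$ for the trace norm. For $t\le1/2$, (7) and (8) give
$$\Gamma_t\succeq A+\Delta,\qquad\operatorname{tr}A\ge\lambda\sqrt d\,(\kappa-2\lambda),\qquad\mathbb E\|\Delta(\gamma)\|_*\le2t\lambda\sqrt d.$$

Put $\Gamma_\pm=\Gamma_t(\pm\gamma)$, and let $\Pi$ project onto the negative eigenspace of $\Gamma_+-\Gamma_-$. Cauchy–Schwarz and the trace inequality imply
$$\begin{aligned}\sqrt{N\operatorname{tr}(\Gamma_+\Gamma_-)}&\ge\operatorname{tr}(\Gamma_+^{1/2}\Gamma_-^{1/2})\\&\ge\operatorname{tr}(\Pi\Gamma_+)+\operatorname{tr}((I-\Pi)\Gamma_-)\\&\ge\operatorname{tr}A-\|\Delta(\gamma)\|_*-\|\Delta(-\gamma)\|_*.\end{aligned}$$
Taking expectations and applying Jensen's inequality gives
$$\mathbb E\operatorname{tr}\big(\Gamma_t(\gamma)\Gamma_t(-\gamma)\big)\ge\frac{\lambda^2d}N(\kappa-2\lambda-4t)_+^2.\tag{9}$$
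This also holds for $1/2<t<1$, where the right side vanishes and the left side is nonnegative.

### B.4 The antithetic coupling

Let $v=\mathbb E_iv_i$, and write $\operatorname{Cov}$ for the expected inner product of centered vectors. The left side of (9) equals $\sum_{j\ge1}(-1)^{j-1}jt^{2j-2}\|v^{(j)}\|_2^2$. Multiply by $2t$ and integrate over $(0,1)$. Since $\sum_j\|v^{(j)}\|_2^2<\infty$, we may integrate termwise to obtain
$$-\operatorname{Cov}(v(\gamma),v(-\gamma))\ge\frac{\lambda^2d(\kappa-2\lambda)^4}{96N}=\frac{\kappa^6d}{17496\,N}.\tag{10}$$

It remains to undo the smoothing. Construct $g$ so that $W_i^\top g$ is a $\lambda$-correlated copy of $y$, with its other coordinates independent. Then $\mathbb E[F_i(g)\mid y]=T_\lambda R_i(y)$. Hence there is a Markov kernel that turns a sample $u$ of $T_\lambda R_i(y)$ into a sample of $F_i(g)$ with conditional mean $u$.

Draw uniform indices $i,i'$ independently of each other and of $\gamma$. Apply the corresponding kernels independently to $v_i(\gamma)$ and $v_{i'}(-\gamma)$. The outputs $Y,Y'$ both have the law of $F_i(g)$, and their covariance is $\operatorname{Cov}(v(\gamma),v(-\gamma))$. The diameter bound gives
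$$2\ge\mathbb E\|Y-Y'\|^2=2(1-\alpha)-2\operatorname{Cov}(Y,Y').$$
Thus $\alpha$ is at least the right side of (10). Since $17496<6^6$, Lemma 2 follows. ∎

## C THE TRADE-OFF FOR LINEAR SKETCHES

We test the sketch on Gaussian clouds around distant centers. The excess noise bounds the variance deficit across clouds, and accuracy within a cloud bounds the local rank.

### C.1 Noise bounds the variance deficit

Fix $0<\zeta\le1/4$. Since $k$ vanishes at infinity, we can choose sufficiently many, sufficiently distant centers $c_1,\dots,c_B$ so that $X=c_i+g/\sqrt p$ and an independent copy $X^\circ$ satisfy $\mathbb Ek(X-X^\circ)\le\zeta$.

Let $X'=c_i+g'/\sqrt p$ use the same center as $X$ and an independent Gaussian vector. Define
$$\eta'=\mathbb E\|\psi(X)\|^2-1+2\zeta,\qquad V'=\mathbb E\big[(K(X,X')-k(X-X'))^2\big]+\frac1p.$$
Then $\eta'\le\eta+2\zeta$ and $V'\le V+1/p$. We will prove
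$$\eta'NV'\ge c_\nu,\tag{11}$$
which gives Theorem 3 as $\zeta\to0$.

For each map, apply Lemma 2 to $F_i(g)=\phi(c_i+g/\sqrt p)$, and call its deficit $\alpha_\Omega$. Unbiasedness and Cauchy–Schwarz give
$$\begin{aligned}1-\zeta&\le\mathbb E[K(X,X)-K(X^\circ,X)]\\&=\mathbb E\big[\psi(X)^\top(\phi(X)-\mathbb E_X\phi(X))\big]\\&\le\sqrt{(1+\eta'-2\zeta)(1-\mathbb E\alpha_\Omega)}.\end{aligned}$$
Since $\alpha_\Omega\ge0$, it follows that $\eta'>0$ and
$$\mathbb E\alpha_\Omega\le\frac{\eta'}{1+\eta'-2\zeta}\le2\eta'.\tag{12}$$

### C.2 Accuracy within a cloud

Let $H_i=\mathbb E_g[\psi(c_i+g/\sqrt p)g^\top]$ and
$$M=H_i^\top J_i=\mathbb E_{g,g'}[K(X,X')\,g'g^\top].$$
The offset $\psi_0$ contributes nothing because $\mathbb Eg=0$. By unbiasedness and rotation invariance, $\mathbb E_\Omega M=(a_p/p)I_p$ for a scalar $a_p$. With $\omega$ drawn from the spectral law,
$$a_p=\mathbb E\Big[\frac{\|\omega\|^2}pe^{-\|\omega\|^2/p}\Big]=\mathbb E\big[S(1+2S/p)^{-p/2-1}\big].$$
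Thus $a\le a_p\le1$, where $a=\mathbb E[Se^{-3S}]>0$ depends only on $\nu$.

The entries of $M-(a_p/p)I_p$ are the coefficients of $K-k$ against the orthonormal functions $g'_lg_j$. Bessel's inequality therefore gives
$$\mathbb E\operatorname{tr}M\ge a,\qquad\mathbb E\|M\|_F^2\le V'.\tag{13}$$
As $M$ has rank at most $N$, we have $\operatorname{tr}M\le\sqrt N\|M\|_F$, and so
$$V'\ge a^2/N.\tag{14}$$
This proves (11) if $\eta'\ge1$. We now assume $\eta'<1$, so that $\mathbb E\|H_i\|_F^2\le\mathbb E\|\psi(X)\|^2\le2$.

### C.3 Comparing the ranks

We have both $s_j(J_i)\le j^{-1/2}$ and $s_j(J_i)\le j^{-1}\sum_{l\le j}s_l(J_i)$. Multiply these bounds and apply Lemma 2, Jensen's inequality, and (12):
$$\mathbb E\,s_j(J_i)^2\le6(2\eta'N)^{1/6}j^{-7/6}.$$

Set $x=C\eta'N$, with $C\ge1$ to be chosen. Let $\Pi$ project onto the top $\min\{p,\lfloor x\rfloor\}$ right singular vectors of $J_i$. Since $\sum_{j>x}j^{-7/6}\le7x^{-1/6}$ for every $x>0$,
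$$\mathbb E\|J_i(I-\Pi)\|_F^2\le42(2/C)^{1/6}.$$
Write $\operatorname{tr}M=\operatorname{tr}(M\Pi)+\operatorname{tr}(H_i^\top J_i(I-\Pi))$. By (13) and Cauchy–Schwarz,
$$a\le\sqrt{xV'}+\sqrt{84(2/C)^{1/6}}.$$
Choose $C$, depending only on $a$, so that the last term is at most $a/2$. Then (11) holds with $c_\nu=a^2/(4C)$. ∎

### C.4 Proof of Corollary 4

For (a), Theorem 3 gives $N\ge c_\nu/(2\eta_0V_0)$. Conversely, take $m=1+\lceil1/\eta_0\rceil\le3/\eta_0$ and $b=\lceil1/((m-1)V_0)\rceil$ in Theorem 1. Both targets are met, and $N\le m/V_0+m^2\le12/(\eta_0V_0)$.

For the upper bound in (b), take $m=\max\{2,\lfloor\sigma_0\sqrt N\rfloor\}$. Then $m(m-1)\le N$, so complete blocks fill at least $N/2$ coordinates. Set the remaining coordinates to zero. Since $m-1\ge\sigma_0\sqrt N/3$, (1) gives
$$R\le\sigma_0^2+\frac{\sigma_0^2}{m-1}+\frac{2m}N\le\sigma_0^2+\frac{5\sigma_0}{\sqrt N}+\frac4N.$$

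For the lower bound, we may assume $R<\infty$, which makes $V$ and $\eta$ finite. Average the error over the dataset consisting of $n$ copies of $X$ and the query $X'$:
$$R\ge(1-2\zeta)\sigma_0^2-\frac1p+V'+\sigma_0^2\eta'.$$
By (11) and (14), $V'+\sigma_0^2\eta'$ is at least each of $2\sigma_0\sqrt{c_\nu/N}$ and $a^2/N$. Average these two bounds and let $\zeta\to0$. For $p\ge4N/a^2$, we obtain
$$R\ge\sigma_0^2+\sigma_0\sqrt{c_\nu/N}+\frac{a^2}{4N}.\qquad∎$$

## D LOWER BOUNDS FOR FOURIER DESIGNS

Both parts of Theorem 5 find a negative value of $K$ by taking one descent step from a typical point. Let $\mathcal M$ denote the limiting average over growing cubes. It exists for all the almost periodic functions below, and it vanishes on their derivatives.

Accuracy enters through one identity. For $a_j=\rho\omega_j/\sqrt p$ and even $q$, put
$$H_q=\frac1r\sum_je^{-\|a_j\|^2/2}a_j^{\otimes q}.$$
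The degree-$q$ Hermite component of $g\mapsto(K-k)(\rho g/\sqrt p)$ has squared norm $\|H_q-\mathbb EH_q\|_F^2/q!$. Therefore
$$\mathbb E\|H_q\|_F^2\le q!\,V+\|\mathbb EH_q\|_F^2.\tag{15}$$

### D.1 The rank of the frequencies

Let $d$ be the dimension of the span of the frequencies. Work on this span and change variables so that $\sum_j\omega_j\omega_j^\top=I_d$, which preserves the range of $F=rK$. The Hessian of $F$ is then at most $I_d$, so
$$F(z-\nabla F(z))\le F(z)-\tfrac12\|\nabla F(z)\|^2.$$
The frequencies are nonzero almost surely, so $\mathcal MF=0$. Also, $\mathcal M\|\nabla F\|^2\ge\frac12\sum_j\|\omega_j\|^2=d/2$. Indeed, cross terms survive only when $\omega_j=\pm\omega_l$, and are then positive. Averaging gives $d\le4r\eta_\Omega$.

Take $\rho=\sqrt2$ and set $w=\mathbb E\operatorname{tr}H_2=2(1+2/p)^{-p/2-1}$. Then $\mathbb EH_2=(w/p)I_p$. Cauchy–Schwarz gives
$$w^2\le\mathbb Ed\cdot\mathbb E\|H_2\|_F^2\le4r\eta\,\mathbb E\|H_2\|_F^2.$$
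Substitution in (15) proves (4).

### D.2 A bound from fourth moments

Now take $\rho=1$. Call $j$ *regular* if $1/2\le\|a_j\|\le2$. This event has probability bounded below by an absolute constant. Let $\mathcal R$ contain one index from each class of regular frequencies that agree up to sign.

Write $\theta_j=\omega_j^\top z$, and let $\chi_{jl}$ be the cosine of the angle between $\omega_j$ and $\omega_l$. For $t>0$, define
$$u(z)=t\sum_{l\in\mathcal R}\frac{\omega_l\sin\theta_l}{\|\omega_l\|^2},\qquad u_j=\omega_j^\top u.$$
Let $\partial_j$ differentiate along $\omega_j/\|\omega_j\|^2$. Then $\partial_j\theta_j=1$ and $\partial_ju_j=t\sum_{l\in\mathcal R}\chi_{jl}^2\cos\theta_l$. The identity $\mathcal M\,\partial_j\sin(\theta_j+u_j)=0$ gives
$$\begin{aligned}\mathcal M\cos(\theta_j+u_j)&=-\mathcal M[\cos(\theta_j+u_j)\,\partial_ju_j]\\&\le-\mathcal M[\cos\theta_j\,\partial_ju_j]+\mathcal M|u_j\,\partial_ju_j|\\&\le-\frac t2\mathbf 1\{j\text{ regular}\}+\frac{t^2r}2\sqrt{X_jY_j}.\end{aligned}\tag{16}$$
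The last line uses Cauchy–Schwarz and orthogonality, with
$$X_j=\frac1r\sum_{l\in\mathcal R}\frac{(a_j^\top a_l)^2}{\|a_l\|^4},\qquad Y_j=\frac1r\sum_{l\in\mathcal R}\chi_{jl}^4.$$

Every term in the expansion of $\|H_q\|_F^2$ is nonnegative. The regular indices therefore contribute at most $C\|H_2\|_F^2$ to the average of $X_j$, and at most $C\|H_4\|_F^2$ to the average of $Y_j$. For the other indices, use $X_j\le4\|a_j\|^2$ and $Y_j\le1$. Chi-square tail bounds make their expected contributions $O(p^{-2})$.

For independent $a,a'\sim N(0,I_p/p)$ and $q\in\{2,4\}$, we have $\|\mathbb EH_q\|_F^2\le\mathbb E(a^\top a')^q\le9p^{-q/2}$. Also, $-\eta_\Omega\le\mathcal MK(z+u(z))$. Average (16) over $j$ and the map, and apply Cauchy–Schwarz and (15):
$$\eta\ge c't-C't^2r\sqrt{(V+p^{-1})(V+p^{-2})}.$$
Optimizing over $t$ proves (5). ∎

## E PAIRWISE INDEPENDENT RESONANT FREQUENCIES

We prove Theorem 6 by placing four-wise independent Gaussian vectors in a group with $5p$ generators and sampling their differences. The kernel estimate then factors through a torus of dimension $5p$, where a union bound applies.

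### E.1 Construction

Let $f$ be the $N(0,1/2)$ density. For $l\ge0$, let $f_l$ equal the infimum of $f$ on each dyadic interval of length $2^{-l}$, and put $f_{-1}=0$. The decomposition $f=\sum_l(f_l-f_{l-1})$ expresses $f$ as a mixture of uniform laws on dyadic intervals. Thus there is a random integer pair $(L,I)$ such that
$$2^{-L}(I+U)\sim N(0,1/2)$$
for an independent uniform $U\in[0,1]$. The total variation of $f$ is less than two, so $\Pr(L>l)=\int(f-f_l)\le2^{1-l}$.

Put $M=r(r+1)$. For each coordinate $i\le p$, draw independent uniforms $u_{i0},\dots,u_{i3}$. Following the polynomial construction of Joffe (1974), set
$$U_{si}=\sum_{l=0}^3s^lu_{il}\bmod1,\qquad s=1,\dots,M.$$
For each $i$, any four of these are independent uniforms, because a nonsingular integer Vandermonde matrix preserves uniform measure on the torus. With independent copies $(L_{si},I_{si})$ of $(L,I)$, put $\xi_{si}=2^{-L_{si}}(I_{si}+U_{si})$. The vectors $\xi_s$ are four-wise independent with law $N(0,I_p/2)$.

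Split the indices into $r$ groups of size $r+1$. From group $j$, independently choose a uniform pair of distinct indices $(s_j,s_j')$, and set $\omega_j=\xi_{s_j}-\xi_{s_j'}$. These frequencies are pairwise independent standard Gaussian vectors.

### E.2 The uniform bound

Condition on everything except the chosen pairs. Let $L_*=\max L_{si}$ and $Q=2^{L_*}(\max|\xi_{si}|+5M^3)$. Each $2^{L_*}\xi_{si}$ is an integer combination of $1,u_{i0},\dots,u_{i3}$ with coefficients bounded by $Q$. Hence $\xi_s^\top z=q_s^\top y(z)$ for a linear map $y$ and vectors $q_s\in\mathbb Z^{5p}$ with $\|q_s\|_\infty\le Q$. It suffices to bound from below
$$\widetilde K(y)=\frac1r\sum_j\cos\big((q_{s_j}-q_{s_j'})^\top y\big),\qquad y\in[0,2\pi]^{5p}.$$

For fixed $y$, the summands are independent, and (6) shows that each has mean at least $-1/r$. The function $\widetilde K$ is $10pQ$-Lipschitz in the maximum norm, so a grid of at most $(33pQr)^{5p}$ points determines its minimum to within $1/r$. Hoeffding's inequality and a union bound give, with conditional probability at least $1-\beta/2$,
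$$\eta_\Omega\le\frac2r+\sqrt{\frac{10p\log(33pQr)+2\log(2/\beta)}r}.$$
Finally, the tail bounds for $L_{si}$ and $\xi_{si}$ give $\log Q\le C\log(pr/\beta)$ with probability at least $1-\beta/2$. Theorem 6 follows. ∎
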